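\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{{\rm col}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\LARGE On the Price of an Unknown Uncertainty Set in Min-Max Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust data-driven predictive control (DDPC) needs an uncertainty set, and a set built from data may be unsafe or conservative. We quantify this tradeoff in closed loop. The plant is an unknown minimal linear system. Its input-output noise lies in an unknown bounded, convex, symmetric and shift-invariant set with nonempty interior. Suppose that some controller knowing both could enforce convex constraints, after a finite settling time, against $\alpha>1$ times this noise. Given a sufficiently strong identification experiment and sufficiently long horizons, we show that a min-max scheme based on the convex hull of recorded prediction errors stays feasible, keeps the loop bounded, and violates the constraints finitely often. For $\alpha\ge4$ the count is at most $\exp(O(d\ln\alpha/\alpha^2))$, up to polynomial and logarithmic factors, where $d$ is the dimension of a data window. Examples force $\exp(\Omega(d/\alpha^2))$ violations on every controller, and a worst-case count polynomial in $d$ is possible exactly when $\alpha=\Omega(\sqrt d)$. The general scheme optimizes over nonlinear policies and is not claimed to be efficient. If the informed controller is linear, a semidefinite version has a polynomial count for every $\alpha>1$.
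\end{abstract}

\begin{IEEEkeywords}
Data-driven control, robust control, uncertainty sets, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ata-driven} predictive control (DDPC) plans with recorded trajectories in place of a first-principles model. For a linear time-invariant (LTI) plant without noise, the fundamental lemma \cite{willems} makes such predictions exact \cite{coulson}. With noise, one may use the least-squares predictor of subspace predictive control (SPC) \cite{favoreel} or regularize the data equations \cite{dorfler}. Wang, Liu and Shang \cite{wang} observed that projection-based regularization resolves the non-uniqueness in these equations optimistically. They turned the non-unique solutions into an uncertainty set and optimized the worst case over it; see \cite{sasfi} for a Gaussian counterpart. Their guarantee concerns one prediction window and involves unknown constants. They size the set empirically, and leave recursive feasibility and stability open.

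Closed-loop results for robust DDPC usually start from a given noise bound or require small noise \cite{berberich,angeli,yang,xie}. Uncertainty sets learned from independent samples give probabilistic guarantees \cite{shang,bujarbaruah}. Deterministic bounds on the number of failures go back to Yakubovich \cite{yakubovich}, and are available when the unknown is a parameter in a known compact set \cite{ho2021}. Closest to our approach, Ho and Doyle \cite{ho2020} use the convex hull of past states to stabilize an unknown fully actuated plant, with exponentially many unstable transitions at most. These works do not determine what is lost by not knowing the noise set.

In this paper, we measure that loss against the best causal controller that knows both the plant and the noise set. We say that it has \emph{margin} $\alpha$ if it can enforce the constraints against $\alpha$ times the actual noise. We first modify the scheme of \cite{wang}: the uncertainty set becomes an inflated convex hull that is updated online, and overlapping feedback plans are averaged. With an accurate enough nominal predictor and long enough horizons, every margin $\alpha>1$ then gives feasibility at all updates, a bounded loop, a cost guarantee and an explicit finite bound on the number of violations. The noise set must be convex and symmetric, but the noise need not be small, independent or random. A doubling procedure removes the tuning conditions and keeps the count finite.

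We then show that the tradeoff is essentially the best possible. For windows of dimension $d$, the worst-case number of violations has exponent $d/\alpha^2$, up to a factor $\ln\alpha$, and it is polynomial exactly when $\alpha=\Omega(\sqrt d)$. The lower bound holds for randomized controllers that know the plant. The exponential cost arises only from competing with nonlinear feedback. Against linear controllers, a tractable scheme makes polynomially many violations at every margin $\alpha>1$.

Section II states the problem and constructs the predictor. Section III develops the general scheme, and Section IV its tractable version. Section V proves the lower bounds, and Section VI concludes.

\textit{Notation:} We write $x_{[i:j]}=\col(x(i),\dots,x(j))$, $\mathcal H_s(\cdot)$ for the block Hankel matrix of depth $s$, and $\sigma$ for the forward shift. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symmetric convex hull of the columns of $H$ is $\mathcal D(H)=\{Hw~|~\|w\|_1\le1\}$. We set $0^0=1$.

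\section{Preliminaries}

\subsection{Plant, Noise and Benchmark}

Consider an unknown minimal LTI system, possibly unstable:
\begin{equation}\label{eq:plant}
\bar x(t+1)=A\bar x(t)+B\bar u(t),\quad \bar y(t)=C\bar x(t)+D\bar u(t).
\end{equation}
An integer $\ell\ge1$ bounding its order is known. We call $\bar v=\col(\bar u,\bar y)\in\R^q$ a \emph{noise-free trajectory}. As in \cite{wang}, the measured signal is
\begin{equation}
v(t)=\col(u(t),y(t))=\bar v(t)+\xi(t),\quad \xi=\col(\xi_u,\xi_y).
\end{equation}
A controller chooses $u(t)$ from the samples of $v$ before time $t$, and the plant receives $u(t)-\xi_u(t)$. We put
\begin{equation}
p(t)=v_{[t-\ell:t-1]},\qquad \phi(t)=\col(p(t),u(t)).
\end{equation}
For a decorated signal such as $\hat v$, the symbols $\hat u,\hat y,\hat p,\hat\phi$ have the corresponding meaning.

The constraint is $v(t)\in\V$, where $\V$ is compact and convex and, after scaling, contains the unit ball. A time with $v(t)\notin\V$ is a \emph{violation}. Let $\nu=\sqrt{\ell+1}\max_{v\in\V}\|v\|$. The stage cost $l:\R^q\to\R$ is convex, and is scaled to be $1$-Lipschitz on $\V$.

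\begin{ass}\label{ass:noise}
The noise belongs to a set $\Xi$ of one-sided sequences that is convex, symmetric, uniformly bounded, and closed under deletion of the first sample. For some $r\in(0,1]$, it contains all sequences with $\sup_t\|\xi(t)\|\le r$.
\end{ass}

The norm-bounded noise of \cite{wang} is one example. In general, $\Xi$ may couple different channels and times. Our design uses only the number $r$, and the last condition can always be met by adding small sequences to $\Xi$.

\begin{defi}[Margin]\label{def:margin}
A controller $\mathcal C$, given by arbitrary maps $u(t)=\mathcal C_t(v_{[0:t-1]})$, has \emph{margin} $\alpha$ and \emph{settling time} $t_0$ if $v(t)\in\V$ for all $t\ge t_0$, all $\bar x(0)$ and all $\xi\in\alpha\Xi$. It is \emph{linear} if every $\mathcal C_t$ is linear.
\end{defi}

This benchmark may depend on \eqref{eq:plant} and on $\Xi$. It is enough to treat a large ball of initial states, because $2\ell$ steps of deadbeat output feedback bring every state into a ball determined by the noise.

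\subsection{SPC and Min-Max Robust DDPC}

Let $\Phi$ and $Y$ collect recorded regressors and the outputs that follow them. The solutions of $\Phi g=\phi$ give the predictions
\begin{equation}
Yg=Y\Phi^\dagger\phi+Y(I-\Phi^\dagger\Phi)w .
\end{equation}
The design of \cite{wang} guards against all $w$ in a Euclidean ball. The columns of $Y(I-\Phi^\dagger\Phi)$ are the recorded errors of SPC, so its uncertainty set consists of bounded combinations of past prediction errors. We keep this principle and work with a one-step predictor.

The noise-free regressors $\bar\phi$ form a subspace $\mathcal S$. By observability, there is a unique matrix $\Theta$ with rows in $\mathcal S$ such that $\bar y=\Theta\bar\phi$. We write $p(t+1)=A_\Theta p(t)+B_\Theta u(t)$ for the shift-register form of $y=\Theta\phi$. Fix a finite input $u^d$ that is persistently exciting of order $2\ell+1$. Apply $u=au^d$ with amplitude $a>0$, collect the columns $\phi(t)$ in $\Phi$ and $y(t)$ in $Y$, and set
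\begin{equation}\label{eq:spc}
\hat\Theta=Y\Phi^\top(\Phi\Phi^\top+aI)^{-1}.
\end{equation}
The next result combines a quantitative excitation argument, as in \cite{quantPE}, with the minimum-norm argument of \cite{kumaresan}.

\begin{proposition}\label{prop:spc}
The pair $(A_\Theta,B_\Theta)$ is stabilizable. Under Assumption~\ref{ass:noise}, $\|\hat\Theta-\Theta\|=O(a^{-1/2})$ as $a\to\infty$, uniformly in the initial state and in $\xi\in\Xi$.
\end{proposition}
\begin{proof}
We use the following fact twice. Let $s(t)$ be a fixed linear function of a sliding window, and let $\chi$ be a monic polynomial. If $\chi(\sigma)s=0$ on all noise-free trajectories, then $s=0$ on all of them. Indeed, by controllability every window occurs in a trajectory that vanishes in the remote past, and there the recursion forces $s=0$.

Let $R(z)=\sum_{i=0}^\ell R_iz^i$, where $[R_0\cdots R_\ell]=[-\Theta~~I]$. The kernel of $[\lambda I-A_\Theta~~{-B_\Theta}]$ is isomorphic to that of $R(\lambda)$, through $p=\col(v,\lambda v,\dots,\lambda^{\ell-1}v)$. Thus an uncontrollable eigenvalue $\lambda$ gives $f\neq0$ with
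\[
f^*R(z)=(z-\lambda)s(z),\qquad s\ne0,\quad \deg s<\ell .
\]
By the fact, $s$ annihilates all noise-free windows. Its coefficient vector is therefore orthogonal to the rows of $[-\Theta~~I]$, which means $\langle zs,s\rangle=\lambda\|s\|^2$. The coefficient vectors of $zs$ and $s$ have equal norms and are not parallel, so $|\lambda|<1$.

Next take $\chi$ monic of degree $\ell$ with $\chi(A)=0$. Then $\chi(\sigma)\bar\phi(t)=\Gamma\bar u_{[t-\ell:t+\ell]}$ for a fixed matrix $\Gamma$. By the fact, $f^\top\Gamma\neq0$ for all nonzero $f\in\mathcal S$. The noise-free data satisfy $\bar\Phi C_\chi=\Gamma\mathcal H_{2\ell+1}(au^d-\xi_u)$ for a fixed banded matrix $C_\chi$. Hence, for large $a$, we have ${\rm im}(\bar\Phi)=\mathcal S$ and $\|\bar\Phi^\dagger\|=O(1/a)$. With $W=(\Phi\Phi^\top+aI)^{-1}$,
\[
\hat\Theta-\Theta=(Y-\Theta\Phi)\Phi^\top W-a\,\Theta(\bar\Phi^\dagger)^\top\bar\Phi^\top W .
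\]
Here $Y-\Theta\Phi$ and $\Phi-\bar\Phi$ are $O(1)$, while $\|\Phi^\top W\|\le1/(2\sqrt a)$ and $\|W\|\le1/a$. Both terms are thus $O(a^{-1/2})$.
\end{proof}

\begin{ass}\label{ass:gain}
A predictor $\hat\Theta$ and a gain $K$ are given. With $F=A_\Theta+B_\Theta K$ and $\hat F=A_{\hat\Theta}+B_{\hat\Theta}K$, there are $\kappa\ge1$ and $\rho\in[0,1)$ such that $\|F^t\|,\|\hat F^t\|\le\kappa\rho^t$ for $t\ge0$, and $\|B_\Theta\|,\|B_{\hat\Theta}\|,1+\|K\|\le\kappa$.
\end{ass}

We write $\gamma=\kappa/(1-\rho)$ and $\delta=\|\hat\Theta-\Theta\|$. Take $K$ to be the linear quadratic regulator of $(A_{\hat\Theta},B_{\hat\Theta})$ with identity weights. This gain is continuous near a stabilizable pair. By Proposition~\ref{prop:spc}, Assumption~\ref{ass:gain} then holds for all large $a$, with fixed $\kappa,\rho$ and with $\delta\to0$. A strong experiment therefore identifies the plant at any noise level, although it may reveal nothing about $\Xi$.

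\section{A Self-Calibrating Scheme for Robust DDPC}

We first count how often an inflated convex hull can miss a new observation. We then design a controller for which every violation, after an initial transient, is close in time to such a miss.

\subsection{Uncertainty Sets from Recorded Errors}

The hull $\mathcal D(H)$ lies in every convex symmetric set that contains the columns of $H$. So $\Lambda\mathcal D(H)$ overestimates the true uncertainty by at most the factor $\Lambda$, however many columns are added. For $\Lambda>1$, let $D_k=\binom{d+k-1}{k}$ and define
\begin{equation}\label{eq:mu}
\mu(d,\Lambda)=\min\{kD_k~|~k\ge1,~\Lambda^{2k}\ge5D_k\}.
\end{equation}
This is finite because $D_k$ is polynomial in $k$. The next result is a sequential version of Barvinok's approximation theorem \cite{barvinok}. It combines his tensor lifting with a determinant update of the kind used in \cite{khachiyan96}.

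\begin{proposition}\label{prop:count}
Let $H_i=[\,rI~~h_1\cdots h_i\,]$ have $d$ rows, and let $s\ge1$. Suppose that $\|h_i\|_1\le sr$ and $h_i\notin\Lambda\mathcal D(H_{i-1})$ for $i=1,\dots,m$. Then
\begin{equation}
m\le2\mu(d,\Lambda)\log_2s .
\end{equation}
Moreover, $\mu(d,\Lambda)=d$ for $\Lambda\ge\sqrt{5d}$, and
\begin{equation}\label{eq:mubound}
\mu(d,\Lambda)\le d\,\Lambda^{72d/\Lambda^2}\quad\text{for }\Lambda\ge2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $k$ attain \eqref{eq:mu}. Regard $\psi(h)=h^{\otimes k}$ as a vector in the $D_k$-dimensional space of symmetric tensors, so that $\psi(f)^\top\psi(h)=(f^\top h)^k$. Put
\[
\mathcal G_i={\rm conv}\{\psi(h)\psi(h)^\top~|~h\in\mathcal D(H_i)\}.
\]
Let $G_0$ maximize the determinant on $\mathcal G_0$. It is positive definite because $\mathcal D(H_0)$ has interior points. Define
\[
G_i=\frac{D_kG_{i-1}+\psi(h_i)\psi(h_i)^\top}{D_k+1}\in\mathcal G_i .
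\]
By separation, there is $f$ with $|f^\top h|\le1$ on $\mathcal D(H_{i-1})$ and $f^\top h_i>\Lambda$. Then $\psi(f)^\top G_{i-1}\psi(f)\le1$, and the Cauchy--Schwarz inequality gives $\psi(h_i)^\top G_{i-1}^{-1}\psi(h_i)\ge\Lambda^{2k}\ge5D_k$. Therefore
\[
\det G_i\ge6\,(1+1/D_k)^{-D_k}\det G_{i-1}\ge2\det G_{i-1}.
\]
Since $\mathcal D(H_m)\subseteq s\mathcal D(H_0)$, we have $s^{-2k}G_m\in\mathcal G_0$. The choice of $G_0$ yields $2^m\le s^{2kD_k}$.

For $\Lambda\ge\sqrt{5d}$, take $k=1$. For $\Lambda\ge6$, take $k=\lceil24d/\Lambda^2\rceil$, so that $5D_k\le(5{\rm e}(1+d/k))^k\le\Lambda^{2k}$. Since also $D_k\le d^k$, we get $D_k\le d\Lambda^{2(k-1)}\le d\Lambda^{48d/\Lambda^2}$. Together with $k\le\Lambda^{24d/\Lambda^2}$, this gives \eqref{eq:mubound}. For $2\le\Lambda\le6$, take $k=3d$. Then $5D_k\le5(4{\rm e})^d\le2^{2k}$ and $kD_k\le d\,36^d\le d\Lambda^{72d/\Lambda^2}$.
\end{proof}

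\subsection{Min-Max DDPC with Closed-Loop Guarantees}

Fix horizons $L_p\ge\ell$ and $L_f\ge1$, and let $L=L_p+L_f$ and $d=qL$. Thus $d$ is the number of rows of an input-output Hankel matrix of depth $L$. The loop is closed at time $0$, with $p(0)$ measured. We run a nominal trajectory beside the plant:
\begin{equation}\label{eq:loop}
u=Kp+c,\quad \hat u=K\hat p+c,\quad \hat y=\hat\Theta\hat\phi,\quad \hat p(0)=0 .
\end{equation}
The prediction error is $e=v-\hat v$, and the correction $c$ is to be designed. A signal \emph{obeys the predictor} at time $t$ if its components satisfy $y(t)=\hat\Theta\phi(t)$.

\begin{defi}[Feedback policy]\label{def:policy}
A policy $\pi$ maps each error window $h=\col(h(-L_p),\dots,h(L_f-1))\in\R^d$ to planned samples $\pi_i(h)\in\R^q$, $-\ell\le i<L_f$, subject to two conditions.
\begin{enumerate}
\item The signal $\pi_i(h)-h(i)$ obeys the predictor for $i\ge0$.
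\item For $i<0$, $\pi_i$ depends only on $h_{[-L_p:-1]}$. For $i\ge0$, the input part of $\pi_i$ depends only on $h_{[-L_p:i-1]}$.
\end{enumerate}
\end{defi}

Given a matrix $H$ of error windows and $\epsilon\in(0,1/3)$, the min-max problem is
\begin{equation}\label{eq:minmax}
\begin{aligned}
\min_{\pi}~&\sup_{\|w\|_1\le\Lambda}~\frac1{L_f}\sum_{i=0}^{L_f-1}l(\pi_i(Hw))\\
{\rm s.t.}~~&\pi_i(Hw)\in(1-\epsilon)\V,\quad\forall i,~\forall\,\|w\|_1\le\Lambda .
\end{aligned}
\end{equation}
Any feasible policy within $\epsilon$ of the optimal value counts as a solution. We start from $H=rI$ and a solution of \eqref{eq:minmax}, and perform three steps at each time $t\ge0$.
\begin{enumerate}
\item \emph{Update.} If $t\ge L$ and $e_{[t-L:t-1]}\notin\Lambda\mathcal D(H)$, append this window to $H$ and solve \eqref{eq:minmax} again.
\item \emph{Plan.} If $t\ge L_p$, start the plan $v^t(t+i)=\pi_i(e_{[t-L_p:t+L_f-1]})$ with the current policy. The plan keeps this policy and is evaluated as the errors arrive.
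\item \emph{Average.} Apply \eqref{eq:loop} with
\begin{equation}\label{eq:average}
c(t)=\frac1{L_f}\sum_{j=\max\{L_p,\,t-L_f+1\}}^{t}c^j(t),
\end{equation}
where $c^j(t)=u^j(t)-Kp^j(t)$ if $\|\phi^j(t)\|\le\nu$, and $c^j(t)=0$ otherwise.
\end{enumerate}
By Definition~\ref{def:policy}, each $\phi^j(t)$ in \eqref{eq:average} is available at time $t$. Averaging overlapping plans is borrowed from online optimization \cite{lin}. Here it replaces a terminal set, which would depend on $\Xi$.

Let $p^{\rm K}$ be the response to the same initial condition and noise when $c=0$. It is bounded because $F$ is stable. Put
\begin{equation}
b=\sup_{t\ge0}\|p^{\rm K}(t)\|+2\gamma^3\nu,
\end{equation}
and let the recovery time $\tau$ be the least nonnegative integer with $4\kappa b\rho^{\tau+1}\le\epsilon$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:gain} hold, and let some controller $\mathcal C$ have margin $\alpha$ and settling time $t_0$. Suppose that
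\begin{equation}\label{eq:conditions}
\begin{aligned}
&1<\Lambda\le(1-3\epsilon)\alpha,&& L_p\ge t_0+\ell,\\
&L_f\ge4\gamma\rho\nu/\epsilon,&& \delta\le\epsilon r/(3\gamma^2\Lambda b).
\end{aligned}
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:minmax} is feasible initially and at every update, and $\|p(t)\|\le b$ for all $t\ge0$.
\item[(ii)] The total number $m$ of updates satisfies
\begin{equation}
m\le2\mu(d,\Lambda)\log_2(db/r),
\end{equation}
and there are at most $(m+1)(2L+\tau)$ violations at times $t\ge0$.
\item[(iii)] Let $J^*$ be the worst-case mean stage cost of $\mathcal C$ over the times $L_p,\dots,L-1$, for all initial states and $\xi\in\alpha\Xi$. Then
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}l(v(t))\le J^*+5\epsilon\nu .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with a tracking estimate. Let $v^{\rm s}$ be noise-free, and let $\hat v^{\rm s}$ obey the predictor from time $0$ on. Suppose that the two signals have the same window at time $0$ and the same values of $u-Kp$. Then $\hat p^{\rm s}-p^{\rm s}$ evolves under $\hat F$, driven by $(\hat\Theta-\Theta)\phi^{\rm s}$ in its last output block. Hence
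\begin{equation}\label{eq:track}
\|\hat p^{\rm s}(t)-p^{\rm s}(t)\|\le\gamma\delta\max_{0\le i<t}\|\phi^{\rm s}(i)\| .
\end{equation}

\emph{Step 1: the recorded errors.} The bounds of this step hold up to the current time whichever policies have been used. By \eqref{eq:average}, $\|c\|\le\kappa\nu$. Let $v^{\rm c}$ be the noise-free response of the plant, from rest, to $u=Kp+c$. Then $p=p^{\rm K}+p^{\rm c}$, and
\[
\|p^{\rm c}\|,\|\hat p\|\le\gamma^3\nu,\qquad\|\phi^{\rm c}\|\le2\gamma^4\nu .
\]
Thus $\|p\|\le b$ and $\|p-\hat p\|\le b$. Any $\ell$ consecutive samples in a column $h$ of $H$ therefore have joint norm at most $b$, and $\|h\|_1\le db$.

By \eqref{eq:track} and \eqref{eq:conditions}, $\|v^{\rm c}-\hat v\|\le2\gamma^5\nu\delta\le\epsilon r$. Now write
\[
e=(\bar v-v^{\rm c})+\xi+(v^{\rm c}-\hat v).
\]
The first term is noise-free. By Assumption~\ref{ass:noise}, every recorded column is the sum of a noise-free trajectory and an initial segment of a sequence in $(1+\epsilon)\Xi$. The same holds for the columns of $rI$. Since $\Lambda(1+\epsilon)\le(1-2\epsilon)\alpha$, convexity and symmetry show that every $h\in\Lambda\mathcal D(H)$ has the form
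\begin{equation}\label{eq:split}
h=\bar h+\xi'_{[0:L-1]},\quad \bar h\text{ noise-free},\quad \xi'\in(1-2\epsilon)\alpha\Xi .
\end{equation}

\emph{Step 2: feasibility.} Let $\mathcal C'(\cdot)=(1-2\epsilon)\,\mathcal C(\cdot/(1-2\epsilon))$. Given $h\in\R^d$, generate a noise-free trajectory $v^{\rm s}$ from rest at index $-L_p$. Choose its inputs recursively so that $v'=v^{\rm s}+h$ follows the control law $\mathcal C'$, started at that index. Let $\hat v^{\rm s}$ track $v^{\rm s}$ from index $0$ as in \eqref{eq:track}, and put
\[
\pi_i^*(h)=\hat v^{\rm s}(i)+h(i).
\]
For $i<0$ this equals $v'(i)$. For $i\ge0$ its input part is $u'(i)+K(\hat p^{\rm s}(i)-p^{\rm s}(i))$, which depends only on earlier samples of $h$. So $\pi^*$ is a policy, and it does not depend on $H$.

Let $h\in\Lambda\mathcal D(H)$. By \eqref{eq:split}, $v'/(1-2\epsilon)$ is a closed-loop trajectory of $\mathcal C$ with noise in $\alpha\Xi$. Since $L_p-\ell\ge t_0$, we have $v'(i)\in(1-2\epsilon)\V$ for $i\ge-\ell$. It follows that $\|\phi^{\rm s}(i)\|\le\nu+2\Lambda b\le3\Lambda b$ for $i\ge0$. Now \eqref{eq:track} gives
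\[
\|\pi_i^*(h)-v'(i)\|\le3\gamma\delta\Lambda b\le\epsilon .
\]
Thus $\pi^*_i(h)\in(1-\epsilon)\V$, and (i) follows by induction on time. Moreover, $\pi_i^*(h)$ is within $3\epsilon\nu$ of $v'(i)/(1-2\epsilon)$. The optimal value of \eqref{eq:minmax} is therefore at most $J^*+3\epsilon\nu$.

\emph{Step 3: violations.} Proposition~\ref{prop:count} with $s=db/r$ bounds $m$. Call plan $j\ge L_p$ \emph{good} if no update occurs at the times $j+1,\dots,j+L_f$. Its error window then passes the test at time $j+L_f$ for the same $H$ that defined its policy. All its samples thus lie in $(1-\epsilon)\V$, and $c^j=u^j-Kp^j$. Since $v-v^j=\hat v-(v^j-e)$ obeys the predictor,
\[
(p-p^j)(s+1)=\hat F(p-p^j)(s)+B_{\hat\Theta}(c-c^j)(s)
\]
for $j\le s<j+L_f$. Define
\[
\Delta(s)=p(s)-\frac1{L_f}\sum_{j=s-L_f}^{s-1}p^j(s).
\]
Suppose that the plans $s-L_f,\dots,s$ are good. Averaging the recursion over $j=s-L_f+1,\dots,s$ cancels the corrections, and leaves
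\[
\Delta(s+1)=\hat F\Delta(s)+\frac1{L_f}\hat F\big(p^{s-L_f}(s)-p^s(s)\big).
\]
The last difference has norm at most $2\nu$, and $\|\Delta(s)\|\le2b$. If the plans $t-L_f-\tau,\dots,t$ are all good, then $\tau+1$ iterations give
\begin{equation}\label{eq:close}
\|\Delta(t+1)\|\le2\kappa b\rho^{\tau+1}+2\gamma\rho\nu/L_f\le\epsilon .
\end{equation}
So $v(t)$ is within $\epsilon$ of an average of points of $(1-\epsilon)\V$, and $v(t)\in\V$. This applies whenever $t\ge L+\tau$ and no update occurs at the $2L_f+\tau$ times $t-L_f-\tau+1,\dots,t+L_f$. Counting the remaining times proves (ii).

\emph{Step 4: cost.} All plans started after the last update are good, and each has mean cost at most $J^*+3\epsilon\nu+\epsilon$. For large $t$, \eqref{eq:close} and convexity give
\[
l(v(t))\le\epsilon+\frac1{L_f}\sum_{j=t-L_f+1}^{t}l(v^j(t)).
\]
Averaging over $t$ proves (iii), since $\nu\ge1$.
\end{proof}

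For $\alpha\ge4$ we may take $\epsilon=1/6$ and $\Lambda=\alpha/2$. By \eqref{eq:mubound}, the number of violations is then at most
\begin{equation}\label{eq:upper}
(2L+\tau)\Big(1+2d\,\exp\!\big(288\,d\ln\alpha/\alpha^2\big)\log_2(db/r)\Big).
\end{equation}
We have not optimized the constants.

\begin{remark}
For safety alone, $\alpha$ need not be known. Statements (i) and (ii) remain true if each update uses any larger value of $\Lambda$ for which \eqref{eq:minmax} is feasible, since a miss of the larger set is also a miss of the smaller one. One may thus take the largest feasible value on a finite grid.
\end{remark}

\begin{remark}\label{rem:ellipsoid}
An ellipsoid of the kind used in \cite{wang} suffices at large margins. Replace $\|w\|_1\le\Lambda$ by $\|w\|\le1$, both in \eqref{eq:minmax} and in the test. Each update then at least doubles $\det HH^\top$. Bounding the determinant by the trace gives $2^m\le((m+1)b^2/r^2)^d$, so $m=O(d\ln(db/r))$. Since $\|w\|_1\le\sqrt{d+m}$, Theorem~\ref{thm:main} holds with this $m$ whenever \eqref{eq:conditions} holds with $\Lambda$ a large enough multiple of $\sqrt{d\ln(db/r)}$.
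\end{remark}

\subsection{Operation without Tuning}

The conditions \eqref{eq:conditions} contain unknown quantities. They can be met by restarting, at the expense of the explicit count.

\begin{corollary}\label{cor:universal}
There is a controller, depending only on $\V$ and $\ell$, with the following property. Let \eqref{eq:plant} be minimal of order at most $\ell$, let Assumption~\ref{ass:noise} hold for some $r$, and let some controller have margin $\alpha>1$. Then, for every initial state and every $\xi\in\Xi$, there are finitely many violations, including those during experiments.
\end{corollary}
\begin{proof}
Run phases $i=4,5,\dots$. Phase $i$ performs the experiment with $a=i^6$ and computes $\hat\Theta$ and $K$. It next applies $u=Kp$ for $i\lceil\ln(2+\|p\|)\rceil$ steps, where the norm is taken at the end of the experiment. It then runs the scheme with
\[
\epsilon=r=1/i,\quad\Lambda=1+1/i,\quad L_p=\ell+i,\quad L_f=i^2 .
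\]
The phase ends if a design problem has no solution, or if the scheme makes more than $(2L+i)(1+2\mu(d,\Lambda)\log_2(di^2))$ violations.

For large $i$, Proposition~\ref{prop:spc} gives fixed $\kappa,\rho$ and $\delta=O(i^{-3})$, whatever state the phase starts from. The waiting period makes $b=O(1)$, and so $\tau=O(\ln i)$. Hence \eqref{eq:conditions} holds, and by Theorem~\ref{thm:main} such a phase cannot end. There is therefore a last phase, and it stays within its finite allowance.
\end{proof}

\section{Tractable DDPC with Linear Feedback}

Problem \eqref{eq:minmax} is convex but infinite-dimensional. We now restrict it to linear policies $\pi_i(h)=\Pi_ih$, which correspond to the error feedback of \cite{wang}. Their stacked matrices $\Pi$ form an affine space $\mathcal A$ of dimension at most $d^2$, which we equip with the Frobenius metric. The policies that are safe on the recorded errors form the set
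\begin{equation}
\begin{aligned}
\mathcal F(H)=\{\Pi\in\mathcal A~|~&{\pm\Pi_ih}\in(1-\epsilon)\V\text{ for all }i\\
&\text{and all columns }h\text{ of }H\}.
\end{aligned}
\end{equation}

We make two changes to the scheme. The policy is the center of the largest-volume ellipsoid inscribed in $\mathcal F(H)$. The newest window $h$ is appended only if $\Pi_ih\notin(1-\epsilon)\V$ for some $i$. This is a cutting-plane method in the spirit of \cite{yakubovich}. It has no size parameter and does not optimize the cost.

If $\V$ is an intersection of ellipsoids, the S-lemma expresses the inclusion of an ellipsoid in $\mathcal F(H)$ by linear matrix inequalities. There is one for each column, sign, stage and constraint. Each update is then a determinant maximization problem of polynomial size.

\begin{theorem}\label{thm:linear}
Let the hypotheses of Theorem~\ref{thm:main} hold with a linear controller $\mathcal C$. Then $\mathcal F(H)$ is always a convex body in $\mathcal A$, and $\|p(t)\|\le b$ for all $t\ge0$. The number of updates satisfies
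\begin{equation}
m\le7d^2\ln\frac{2d^2\nu b}{r(1-1/\Lambda)},
\end{equation}
and there are at most $(m+1)(2L+\tau)$ violations at times $t\ge0$.
\end{theorem}
\begin{proof}
Steps 1 and 2 of the proof of Theorem~\ref{thm:main} are unchanged, and $\pi^*$ is now a matrix $\Pi^*$. Every column $h$ of $H$ satisfies $\|h\|\le db$ and $\pm\Lambda\Pi_i^*h\in(1-\epsilon)\V$. Since $\V$ contains the unit ball, $\mathcal F(H)$ contains the ball of $\mathcal A$ with center $\Pi^*$ and radius $(1-1/\Lambda)/(2db)$. The columns of $rI$ force $\|\Pi\|_F\le d\nu/r$ on $\mathcal F(H)$.

We use Khachiyan's inequality \cite{khachiyan90}. If a convex body is cut by a hyperplane through the center of its largest inscribed ellipsoid, then the largest ellipsoid in either part has at most $0.85$ times its volume. Each update leaves a convex subset that excludes the current center, so the inequality applies. Comparing the two radii gives
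\[
0.85^m\ge\Big(\frac{r(1-1/\Lambda)}{2d^2\nu b}\Big)^{d^2},
\]
which bounds $m$. Under the new test a good plan again lies in $(1-\epsilon)\V$, so Step 3 bounds the violations.
\end{proof}

\section{Worst-Case Studies}

We finally show that no method avoids the exponential count when the benchmark is nonlinear. Consider the known static plant
\begin{equation}\label{eq:static}
\bar y=\col(\bar y_1,\bar y_2)=\col(0,\bar u),\qquad \bar u,\bar y_1,\bar y_2\in\R^n .
\end{equation}
For $\alpha\ge1$ and a seminorm $|\cdot|\le\|\cdot\|$ on $\R^n$, let
\begin{equation}\label{eq:V}
\V=\{v~|~\|u\|\le5\alpha,~\|y\|\le15\alpha,~|y_2|\le1\}.
\end{equation}
Call $\Xi$ \emph{admissible} if it satisfies Assumption~\ref{ass:noise} with $r=1/(8\alpha)$, its samples have norm at most $10$, and some controller has margin $\alpha$ and settling time $1$.

For $0<\theta<1$, let $M(n,\theta)$ be the largest number of unit vectors in $\R^n$ whose pairwise inner products are at most $\theta$ in modulus. Two standard bounds are
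\begin{equation}\label{eq:codes}
M(n,\theta)\ge\lfloor {\rm e}^{n\theta^2/4}\rfloor,\qquad M(n,\theta)\ge P^{\theta P},
\end{equation}
where $P\le\sqrt n$ is any prime. The first follows from Hoeffding's inequality and a union bound for random sign vectors. For the second, take the normalized indicator vectors of the graphs of all polynomials of degree at most $\theta P$ over $\mathbb F_P$. Two such graphs share at most $\theta P$ of their $P$ points \cite{devore}.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:static}--\eqref{eq:V} in either of the following cases.
\begin{enumerate}
\item[(a)] $T=M(n,1/(32\alpha))$ and $|s|=\|X^\top s\|_\infty$, where the columns of $X$ attain this maximum.
\item[(b)] $T=\lfloor\frac12\exp(c_0n/\alpha^2)\rfloor$ and $|s|=\|s\|$, where $c_0>0$ is a small absolute constant.
\end{enumerate}
For every causal controller, possibly randomized, there are an admissible $\Xi$ and a fixed sequence $\xi\in\Xi$ for which the expected number of violations is at least $T/2$.
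\end{theorem}
\begin{proof}
Assume $T\ge1$. Suppose that $S_1,S_2\in\R^{n\times T}$ have columns of norm at most $4+r$ and satisfy
\begin{equation}\label{eq:decode}
|S_2w|\le|S_1w|+2r\|w\|_1,\qquad\forall w\in\R^T .
\end{equation}
Let $\Xi$ consist of all sequences
\[
\xi(t)=\col\big(0,S_1w(t),S_2w(t-1)\big)+\zeta(t)
\]
with $\|w(t)\|_1\le1$ for $t\ge-1$ and $\|\zeta(t)\|\le r$ for $t\ge0$. This set satisfies Assumption~\ref{ass:noise}, and its samples have norm at most $10$.

We claim that it is admissible. Let the noise be $\alpha\xi$. At time $t\ge1$, an informed controller picks any $\hat w$ with $\|\hat w\|_1\le1$ and $\|S_1\hat w-y_1(t-1)/\alpha\|\le r$, and applies $u(t)=-\alpha S_2\hat w$. The vector $w(t-1)$ is one candidate, so $|S_1(w(t-1)-\hat w)|\le2r$. By \eqref{eq:decode},
\[
|y_2(t)|\le\alpha|S_2(w(t-1)-\hat w)|+2\alpha r\le8\alpha r=1 .
\]
Also $\|u\|,\|y_1\|\le5\alpha$ and $\|y_2\|\le9\alpha$, which proves the claim.

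We now draw $S_1,S_2$ at random. The actual noise has $\zeta=0$, and $w(t-1)$ is the $t$-th coordinate vector for $1\le t\le T$ and zero otherwise. Then $y_2(t)=u(t)+s_t$, where $s_t$ is column $t$ of $S_2$. In both constructions below, $s_t$ is independent of $S_1$ and of the other columns of $S_2$. It is thus independent of $u(t)$. It suffices to show that, for each $t$, with probability at least $1/2$ the matrices have the required properties and $t$ is a violation. Summing over $t$ and fixing a realization then proves the theorem.

In case (a), let $S_1=4X$, and obtain $S_2$ by multiplying the columns of $S_1$ by independent fair signs. Both $|S_1w|$ and $|S_2w|$ differ from $4\|w\|_\infty$ by at most $r\|w\|_1$, so \eqref{eq:decode} always holds. If $x_t$ is column $t$ of $X$, then $x_t^\top y_2(t)=x_t^\top u(t)\pm4$. At least one of the two signs gives a violation.

In case (b), let $S_k=4G_k/\sqrt n$, where $G_1,G_2$ have independent standard Gaussian entries. The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin}, applied to the $\ell_1$ ball, states that
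\[
\mathbb E\sup_{\|w\|_1\le1}\big|\,\|G_kw\|-\sqrt n\|w\|\,\big|\le C_0\sqrt{2\ln(2T)}
\]
for an absolute constant $C_0$. By Markov's inequality, both $\|S_1w\|$ and $\|S_2w\|$ differ from $4\|w\|$ by at most $r\|w\|_1$ for all $w$, except with probability $64C_0\sqrt{2c_0}$. This event gives \eqref{eq:decode} and the column bounds. Choose $c_0$ so that the exceptional probability is at most $0.08$. The density of $s_t$ is at most $(n/(32\pi))^{n/2}$, and the unit ball has volume at most $(2\pi{\rm e}/n)^{n/2}$. Hence $\|u(t)+s_t\|\le1$ has probability at most $({\rm e}/16)^{n/2}<0.42$, as required.
\end{proof}

Case (b) shows that three ellipsoidal constraints already force an exponential count. Case (a) locates the threshold for a polynomial one.

\begin{corollary}\label{cor:sharp}
In case (a), let $V(n,\alpha)$ be the minimax expected number of violations over all controllers, admissible sets and noise sequences. There is an absolute constant $C_1$ such that, for $\alpha\ge4$,
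\begin{equation}\label{eq:sharp}
\tfrac12M\big(n,\tfrac1{32\alpha}\big)\le V(n,\alpha)\le C_1n\ln(n\alpha)\,{\rm e}^{C_1n\ln\alpha/\alpha^2}.
\end{equation}
The upper bound is achieved by the scheme of Section III with $d=9n$. For $4\le\alpha_n\le n$, the sequence $V(n,\alpha_n)$ is bounded by a polynomial in $n$ if and only if $\inf_n\alpha_n/\sqrt n>0$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply $u=0$ for one step, and then run the scheme with $\ell=1$, $\hat\Theta=\Theta$ and $K=0$. Here $F=\hat F=0$, so we may take $\kappa=2$ and $\rho=\delta=\tau=0$. The conditions \eqref{eq:conditions} hold with $L_p=2$, $L_f=1$, $\epsilon=1/6$ and $\Lambda=\alpha/2$. Since $b/r=O(\alpha^2)$, the bound follows from \eqref{eq:upper}.

If $\alpha_n/\sqrt n$ is bounded away from zero, the right side of \eqref{eq:sharp} is polynomially bounded. Otherwise, use the second bound in \eqref{eq:codes} with a prime $P\in[\sqrt n/2,\sqrt n]$. Its exponent $P/(32\alpha_n)$ is unbounded, so the left side of \eqref{eq:sharp} is not polynomially bounded.
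\end{proof}

\begin{remark}
For fixed $\alpha\ge4$ and large $n$, the growth rate $n^{-1}\ln V$ lies between constant multiples of $1/\alpha^2$ and $\ln\alpha/\alpha^2$. We do not close this gap. The same gap separates the random and linear programming bounds for spherical codes at nearly right angles \cite{kl,alon}, and to our knowledge it is still open. By \eqref{eq:sharp}, a controller that removed the factor $\ln\alpha$ would settle that question. Note also that our examples have many channels and short windows. We do not claim sharpness in $L$ for a fixed number of channels.
\end{remark}

\section{Conclusion}
We have related the conservatism of a data-built uncertainty set to the number of constraint violations over an infinite horizon. For convex symmetric noise sets, an accurate predictor and long enough horizons, min-max DDPC on an inflated hull of prediction errors stays feasible and bounded. It is eventually safe whenever an informed controller has any margin above one. Its worst-case count is optimal up to a factor $\ln\alpha$ in the exponent, and the threshold for a polynomial count is a margin of order $\sqrt d$. Ellipsoidal sets reach this threshold up to a logarithm, while a linear benchmark permits a polynomial count at every margin above one. Asymmetric noise sets, the dependence on the window length, and efficient computation against nonlinear benchmarks remain to be studied.

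\end{document}
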